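# The End of the Log-Determinant? Optimal Confidence Sets for Linear Bandits with Any Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence sets for linear bandits must pay for the adaptive choice of actions. The standard self-normalised bound charges about $d\log n$, while Lattimore and Szepesvári (2017) proposed about $d\log\log n$ for finitely many arms. We determine the price for every compact action set. At high confidence the optimal squared radius is $2\log(1/\delta)+2H_n$ up to an explicit logarithmic error, where $e^{H_n}$ is the integral of the pointwise maximum of the Gaussian densities associated with fixed designs. The lower bound applies to confidence sets of any shape, even when the policy is known. For the worst set of $k$ arms the price is $(d-1)\log\min\{n,k^2\}$, at moderate confidence as well. For unit-length arms, the squared radius $(2+o(1))\log n$ is valid at level $1/n$ exactly when the action set has box dimension zero.

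## 1 INTRODUCTION

Let $\mathcal A$ be a nonempty compact subset of the unit ball of $\mathbb R^d$. In round $t$ a policy uses its past observations to choose $A_t\in\mathcal A$ and receives $Y_t=\langle A_t,\theta\rangle+\eta_t$. The noise variables are independent standard Gaussians and $\|\theta\|\le1$. Put
$$G_t=\sum_{s\le t}A_sA_s^\top,\qquad V_t=I+G_t,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}A_sY_s .$$
We study the smallest number $f=f_n(\mathcal A,\delta)$ for which
$$\mathbb P_\theta\big(\exists t\le n:\ \|\hat\theta_t-\theta\|_{V_t}^2>f\big)\le\delta\qquad\text{for all policies and all }\|\theta\|\le 1 .$$
Bounds on this number set the bonus of optimistic algorithms and the thresholds of stopping rules. For a single estimate from a fixed design the leading term is $2\log(1/\delta)$. We call the excess the *price of adaptivity*.

Abbasi-Yadkori et al. (2011) bound the price by a log-determinant, which can be as large as $d\log(1+n/d)$. This was too much for the asymptotically optimal strategy of Lattimore and Szepesvári (2017). For finite action sets they stated an arm-wise bound with price $O(d\log(d\log n))$, which was reused by Hao et al. (2020). Yet a price of order $d\log n$ is unavoidable when the actions are unrestricted (Khamaru et al., 2021; Lattimore, 2023). The answer must therefore depend on the action set.

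We show that it is governed by a quantity involving no policies at all. Associate with each fixed design the density of $\mathcal N(0,V^{-1})$, where $V$ is its regularised Gram matrix. Take the pointwise maximum of these densities, integrate, and call the logarithm $H_n(\mathcal A)$. With $L=\log(1/\delta)$, the main result is
$$\big|f_n(\mathcal A,\delta)-2L-2H_n(\mathcal A)\big|\le Cd\log(2d+L)\qquad\text{whenever } CdH_n(\mathcal A)\le L\le n/C .$$
Here $C$ is universal, and the only assumption on $\mathcal A$ is the normalisation that it contains a unit vector. Informally, an adaptive policy can do as much damage as an adversary who chooses the design after seeing the estimation error.

The upper bound is short and holds for all $\delta$. The main work is the lower bound. We then relate $H_n$ to covering numbers and determine the worst case over sets of $k$ arms. This closes a gap in the proof of the concentration theorem of Lattimore and Szepesvári, and shows how large $n$ must be for that theorem to hold. For a general action set at moderate confidence our bounds do not match, as explained in Section 8.

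## 2 NOTATION

We write $\|x\|_V^2=x^\top Vx$ and $L=\log(1/\delta)$. The letters $C,c$ denote positive universal constants that may change between appearances. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. Define
$$S_t=\sum_{s\le t}A_s\eta_s,\qquad \ell_t(u)=\sum_{s\le t}\big(2\langle A_s,u\rangle Y_s-\langle A_s,u\rangle^2\big).$$
Then $e^{\ell_t(u)/2}$ is the likelihood ratio of $u$ against $0$, and
$$\|\hat\theta_t\|_{V_t}^2=\max_u\big\{\ell_t(u)-\|u\|^2\big\}.\tag{1}$$
The first $t$ rounds generate $\mathcal F_t$. A *confidence sequence of level $\delta$* for a policy is an adapted sequence of sets $\mathcal C_1,\dots,\mathcal C_n$ with $\mathbb P_\theta(\theta\in\mathcal C_t\text{ for all }t)\ge1-\delta$ whenever $\|\theta\|\le1$.

For a compact family $\mathcal V$ of positive definite matrices let
$$g_V(u)=\frac{\sqrt{\det V}}{(2\pi)^{d/2}}\,e^{-\|u\|_V^2/2},\qquad p_{\mathcal V}(u)=\max_{V\in\mathcal V}g_V(u),\qquad H(\mathcal V)=\log\int p_{\mathcal V}(u)\,du .$$
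The family of interest is $\mathcal V_n=\{I+\sum_{s\le t}x_sx_s^\top:\ 0\le t\le n,\ x_s\in\mathcal A\}$. We abbreviate $p_n=p_{\mathcal V_n}$ and $H_n=H_n(\mathcal A)=H(\mathcal V_n)$.

For $V\succeq I$ and $\|x\|\le1$ we have $g_{V+xx^\top}\le\sqrt2\,g_V$ and $g_V\le\sqrt{\det V}\,g_I$. Hence
$$H_0=0,\qquad 0\le H_{n+1}-H_n\le\tfrac12,\qquad H_n\le\tfrac d2\log(1+n/d).\tag{2}$$
Also $p_n(u)\le e^{-\|u\|^2/4}p_n(u/\sqrt2)$. The integral of $p_n$ over $\|u\|>3\sqrt d$ is therefore at most $e^{-9d/4}2^{d/2}e^{H_n}$, so
$$\int_{\|u\|\le3\sqrt d}p_n(u)\,du\ge\tfrac12e^{H_n}.\tag{3}$$

## 3 LOWER BOUND

The first theorem says that no construction of confidence sets avoids the price $2H_n$ at high confidence.

**Theorem 1.** *Suppose that $\mathcal A$ contains a unit vector, $\delta\le1/2$ and $n\ge CL$. There is a policy with the following property. For every confidence sequence of level $\delta$ there is a parameter $\|\theta\|\le1$ such that, with $\mathbb P_\theta$-probability at least $1/2$, some $\mathcal C_t$ contains a point $u$ with*
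$$\|\hat\theta_t-u\|_{V_t}^2\ \ge\ 2L+2\min\Big\{H_n,\frac{L}{Cd}\Big\}-Cd\log(2d+L).$$

The confidence sequence may be tailored to the policy and need not use least squares. Applying the theorem to ellipsoids gives the lower bound in the next corollary. The upper bound is proved in Section 5.

**Corollary 2.** *For all $\mathcal A$, $n$ and $\delta$,*
$$f_n(\mathcal A,\delta)\le2L+2H_n+Cd\log\big(2+(L+H_n)/d\big).$$
*Under the assumptions of Theorem 1,*
$$f_n(\mathcal A,\delta)\ge2L+2\min\{H_n,L/(Cd)\}-Cd\log(2d+L).$$

In the following examples $d\ge2$ is fixed. The upper bounds on $H_n$ come from Theorem 10.

**Example 3** (Finite sets). If $\mathcal A$ is finite and spans $\mathbb R^d$, then $2H_n=2d\log\log n+O(1)$ by Theorem 10(c).

**Example 4** (Polynomial regression). Let $\mathcal A=\{(1,s,\dots,s^{d-1})/\sqrt d:|s|\le1\}$. Fix a small closed ball of coefficient vectors $u$ whose polynomials have $d-1$ distinct roots in $(-1,1)$. Dividing the design evenly between the roots gives $\|u\|_V=\|u\|$ and $\det V=\Omega(n^{d-1})$. Thus $2H_n=(d-1)\log n+O(\log\log n)$. One adaptively chosen scalar costs as much as the whole unit ball.

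**Example 5** (Cantor sets). Let $\mathcal A$ be a subset of the unit circle with box dimension $\alpha$. For $V=I+nxx^\top$, the density $g_V$ has order $\sqrt n$ on the set $\{1\le\|u\|\le2,\ |\langle x,u\rangle|\le n^{-1/2}\}$. These sets have bounded overlap when the directions $x$ are $n^{-1/2}$-separated. Hence $2H_n=(\alpha+o(1))\log n$, and every coefficient in $[0,1]$ occurs.

The nearest earlier lower bounds concern unrestricted covariates. Lai and Wei (1982) showed by example that least squares can lose a factor of $\log n$. Khamaru et al. (2021) obtained lower bounds for arbitrary estimators, and Lattimore (2023) showed in continuous time that the log-determinant bound cannot be improved in general. Chen et al. (2026) showed that the unregularised statistic can grow linearly when $d\ge2$. These constructions choose the covariates freely, which is not possible when $\mathcal A$ is prescribed.

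## 4 PROOF OF THEOREM 1

We need two elementary lemmas. The first uses the normalised maximum likelihood density of Shtarkov (1987) as a mixing distribution.

**Lemma 6.** *For $\varepsilon>0$ define the probability density $\nu_\varepsilon(u)=\varepsilon^{d/2}p_{\mathcal V}(\sqrt\varepsilon u)e^{-H(\mathcal V)}$. If $V\in\mathcal V$, $0\preceq G\preceq V$ and $s\in\mathbb R^d$, then*
$$\log\int e^{\langle u,s\rangle-\|u\|_G^2/2}\nu_\varepsilon(u)\,du\ \ge\ \frac{\|s\|_{V^{-1}}^2}{2(1+\varepsilon)}-H(\mathcal V)-\frac d2\log\Big(1+\frac1\varepsilon\Big).$$

*Proof.* Replace $G$ by $V$, use $\nu_\varepsilon\ge e^{-H(\mathcal V)}g_{\varepsilon V}$, and evaluate the Gaussian integral. ∎

The second compares information with variance, as in Russo and Van Roy (2016).

**Lemma 7.** *Let $|X|\le1$ and let $\xi$ be an independent standard Gaussian. The mutual information between $X$ and $X+\xi$ lies between $\operatorname{Var}(X)/9$ and $\operatorname{Var}(X)/2$.*

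*Proof.* The information is at most $\mathbb E\,\mathrm{KL}(\mathcal N(X,1),\mathcal N(\mathbb EX,1))=\operatorname{Var}(X)/2$. By Pinsker's inequality for the event $\{X+\xi>0\}$, it is at least $2\operatorname{Var}(\Phi(X))\ge2\varphi(1)^2\operatorname{Var}(X)\ge\operatorname{Var}(X)/9$. ∎

The plan is to draw a parameter $U$ from a rescaled copy of $p_n$ and learn about $H_n$ nats about it while keeping $\sum_t\langle A_t,U\rangle^2$ small. The likelihood of $U$ then exceeds the average likelihood by about $e^{H_n}$. The average likelihood limits when the parameter $0$ can be rejected, whereas the likelihood of $U$ forces $0$ to be far from $\hat\theta_t$.

Given a prior density $\mu$ on the unit ball, write $\tilde{\mathbb P}$ for the law under which $U\sim\mu$ and $\theta=U$. Let $\mu_t$, $\bar u_t$ and $\Sigma_t$ be the posterior density, mean and covariance. The covariance is nonsingular because the posterior has a density. Set
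$$M_t=\int e^{\ell_t(u)/2}\mu(u)\,du,\qquad J_t=\log\frac{\mu_t(U)}{\mu(U)}=\frac{\ell_t(U)}2-\log M_t.\tag{4}$$
On $\mathcal F_t$ we have $d\tilde{\mathbb P}/d\mathbb P_0=M_t$. For a bounded stopping time $\tau$ define
$$\mathcal I=\tilde{\mathbb E}J_\tau,\qquad\mathcal D=\tilde{\mathbb E}\sum_{t\le\tau}\|A_t\|_{\Sigma_{t-1}}^2,\qquad\mathcal E=\tilde{\mathbb E}\sum_{t\le\tau}\langle A_t,U\rangle^2 .$$
We have $\ell_\tau(U)=\sum_{t\le\tau}(\langle A_t,U\rangle^2+2\langle A_t,U\rangle\eta_t)$. Together with the chain rule and Lemma 7, this gives
$$2\mathcal I\le\mathcal D\le9\mathcal I,\qquad\tilde{\mathbb E}\ell_\tau(U)=\mathcal E,\qquad\tilde{\mathbb E}|\ell_\tau(U)|\le\mathcal E+2\sqrt{\mathcal E}.\tag{5}$$

**Lemma 8.** *Let $n\ge2$ and $K=H_n+d\log(2d)+2$. Let $W$ have density proportional to $p_n$ on the ball of radius $3\sqrt d$. For a fixed $\|z\|\le1/2$ put $U_0=W/(6\sqrt d)$ and $U=U_0+z$. There are a policy and a stopping time $\tau\le n/2$ such that*
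$$\mathcal E\le Cd\,\mathcal D,\qquad\mathcal D\le CK,\qquad\tilde{\mathbb P}\Big(J_\tau\ge H_n-Cd\log(K+n\|z\|^2)\Big)\ge\frac9{10}.$$

*Proof.* Let $\kappa=1/(120d)$, and let $v>0$ be chosen below. Call an arm $x$ *unresolved* after round $t$ if
$$\|x\|_{\Sigma_t}^2>\kappa\langle x,\bar u_t\rangle^2+v .$$
The policy plays an unresolved arm until none remains or $\lfloor n/2\rfloor$ rounds have passed, and $\tau$ is the number of rounds played. The condition is open, so a measurable choice is to take the first unresolved arm in a countable dense subset of $\mathcal A$.

*Cost of the search.* The conditional second moment of $\langle A_t,U\rangle$ is $\|A_t\|_{\Sigma_{t-1}}^2+\langle A_t,\bar u_{t-1}\rangle^2$. Therefore
$$\mathcal E\le2\mathcal D/\kappa\le18\,\mathcal I/\kappa,\qquad\tilde{\mathbb E}\tau\le\mathcal D/v.\tag{6}$$
Let $M'_t=\int e^{\ell_t(u)/2}\nu_\varepsilon(u)du$, with $\nu_\varepsilon$ built from $\mathcal V_n$. Since $\tilde{\mathbb E}[M'_\tau/M_\tau]=\mathbb E_0M'_\tau=1$, Jensen's inequality gives $\tilde{\mathbb E}\log M'_\tau\le\tilde{\mathbb E}\log M_\tau$. Lemma 6 and (1) give
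$$\log M'_\tau\ge\frac{\ell_\tau(U)-1}{2(1+\varepsilon)}-H_n-\frac d2\log(1+1/\varepsilon).$$
Taking expectations and using (4) and (5),
$$\mathcal I\le\frac{\varepsilon\mathcal E}2+\frac12+H_n+\frac d2\log(1+1/\varepsilon).$$
For $\varepsilon=\kappa/18$ the first term is at most $\mathcal I/2$ by (6). As $\mathcal I$ is finite, we obtain $\mathcal D\le9\mathcal I\le CK$, whatever the value of $v$.

Now take $v$ to be a sufficiently large universal multiple of $K/n$. By (6) and Markov's inequality, with probability at least $29/30$ no arm is unresolved after round $\tau$.

*The posterior density at $U$ is large.* Abbreviate $\Sigma=\Sigma_\tau$ and $\bar u=\bar u_\tau$. The ellipsoid $E=\{u:\|u-\bar u\|_{\Sigma^{-1}}^2\le30d\}$ has posterior mass at least $29/30$ and volume at most $(60\pi e)^{d/2}\sqrt{\det\Sigma}$. The part of $E$ on which $\mu_\tau<1/(30\operatorname{vol}E)$ has posterior mass at most $1/30$. So with probability at least $9/10$ no arm is unresolved, $U\in E$, and
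$$\mu_\tau(U)\ge\frac1{30\,(60\pi e)^{d/2}\sqrt{\det\Sigma}}.\tag{7}$$

*The prior density at $U$ is small.* On the same event, every $x\in\mathcal A$ satisfies
$$\|x\|_\Sigma^2\le\kappa\langle x,\bar u\rangle^2+v\le2\kappa\langle x,U\rangle^2+60\kappa d\,\|x\|_\Sigma^2+v .$$
Since $60\kappa d=1/2$ and $8\kappa\le1$, this implies
$$\|x\|_\Sigma^2\le\langle x,U_0\rangle^2+\|z\|^2+2v .$$
This holds for all arms, so it can be summed over any fixed design. Put $\beta=1+n\|z\|^2+2nv$. As $\operatorname{tr}\Sigma\le1$, every $V\in\mathcal V_n$ has $\operatorname{tr}(\Sigma V)\le\beta+\|U_0\|_V^2$. By the inequality of arithmetic and geometric means,
$$\det(\Sigma V)\le\Big(\frac{\beta+\|U_0\|_V^2}d\Big)^d\le\beta^de^{\|U_0\|_V^2}\le\beta^de^{\|W\|_V^2}.$$
Maximising over $V$ gives $p_n(W)\le(\beta/2\pi)^{d/2}/\sqrt{\det\Sigma}$. By (3),
$$\mu(U)\le2(6\sqrt d)^de^{-H_n}\frac{(\beta/2\pi)^{d/2}}{\sqrt{\det\Sigma}}.\tag{8}$$
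The determinants cancel on dividing (7) by (8). Since $\beta\le C(K+n\|z\|^2)$ and $K\ge\max\{2,d\}$, the claimed bound on $J_\tau$ follows. ∎

*Proof of Theorem 1.* Let $r=d\log(2d+L)$, and let $C_0\ge1$ be a large universal constant. By (2) there is $j\le n$ for which $h=H_j$ satisfies
$$\min\{H_n,L/(C_0d)\}-1\le h\le\min\{H_n,L/(C_0d)\}.$$
If $h\ge d\log(2d)+2$, use the prior and search of Lemma 8 with horizon $j$. Otherwise let $U_0$ be uniform on the ball of radius $1/2$, put $U=U_0+z$, and take $\tau=0$. After round $\tau$ the policy always plays a fixed unit vector $x\in\mathcal A$.

To choose $z$, put $\gamma=\sqrt{4000L/n}$. The assumption on $n$ ensures $30\gamma\le1/2$. Averaging over $\zeta\in[-30\gamma,30\gamma]$ shows that some $z=\zeta x$ satisfies
$$\tilde{\mathbb P}\big(|\langle x,U\rangle|<\gamma\big)\le1/30.\tag{9}$$
We have $n\|z\|^2\le CL$, and $K\le2h\le2L$ when the search is used. So in both cases $J_\tau\ge h-C_1r$ with probability at least $9/10$, where $C_1$ does not depend on $C_0$.

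Given $U$, the process $e^{-J_t}=M_te^{-\ell_t(U)/2}$ is a nonnegative martingale. By Ville's inequality, with probability at least $26/30$,
$$J_t\ge h-C_1r-\log30\qquad\text{for all }\tau\le t\le n.\tag{10}$$

Put $q=2L+2h-2C_1r-4\log30$, which is at most $4L$. Let $w$ be a large universal multiple of $\log(2+L)$. If $q\le w+1$, then the bound in the theorem is nonpositive for large $C$, and $\theta=0$ proves the claim. Assume from now on that $q>w+1$.

With probability at least $29/30$,
$$-L\le\ell_\tau(U)\le q.\tag{11}$$
This is immediate when there is no search. Otherwise $L\ge C_0d(d\log(2d)+2)$ and $\mathcal E\le Cdh\le CL/C_0$. For large $C_0$ we then have $q\ge L$, and (5) gives $\tilde{\mathbb E}|\ell_\tau(U)|\le L/30$, which proves (11).

Condition on $U$ and $\mathcal F_\tau$. Suppose that (11) holds and that $a=\langle x,U\rangle$ satisfies $|a|\ge\gamma$. The later increments of $\ell_t(U)$ are independent with law $\mathcal N(a^2,4a^2)$. Consider the next $T=\lceil1000L/a^2\rceil\le n/2$ of them.

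- By Chebyshev's inequality, their sum exceeds $5L$ except with probability $16/(Ta^2)\le1/30$.
- Since $|a|\le1$, none exceeds $w$ except with probability $Te^{-(w-1)^2/(8a^2)}\le2000Le^{-(w-1)^2/8}\le1/30$.

When both events hold, the round $t$ just before the walk first exceeds $q$ has $q-w\le\ell_t(U)\le q$. In that round (1), (4) and (10) give
$$\|\hat\theta_t\|_{V_t}^2\ge q-w-1,\qquad M_t\le\frac1{30\delta}.\tag{12}$$

Finally, let $\sigma$ be the first round with $0\notin\mathcal C_t$ and $M_t\le1/(30\delta)$. Validity of the confidence sequence at $\theta=0$ implies
$$\tilde{\mathbb P}(\sigma\le n)=\mathbb E_0\big[M_\sigma\mathbf 1\{\sigma\le n\}\big]\le1/30 .$$
The failure probabilities total $9/30$. Hence, with $\tilde{\mathbb P}$-probability at least $7/10$, some round satisfies both (12) and $0\in\mathcal C_t$. The same probability is attained for at least one value $\theta$ of $U$. Taking $u=0$ completes the proof. ∎

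## 5 CONCENTRATION

The matching upper bound combines Lemma 6 with the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). It only requires conditionally $1$-subgaussian noise.

**Theorem 9.** *Let $\mathcal V$ be a compact family of positive definite matrices and let $\varepsilon>0$. For any policy, with probability at least $1-\delta$, every $t$ and every $V\in\mathcal V$ with $V\succeq G_t$ satisfy*
$$\|S_t\|_{V^{-1}}^2\le(1+\varepsilon)\big(2L+2H(\mathcal V)+d\log(1+1/\varepsilon)\big).$$

*Proof.* The process $\int\exp(\langle u,S_t\rangle-\|u\|_{G_t}^2/2)\nu_\varepsilon(u)du$ is a nonnegative supermartingale starting at one. By Ville's inequality it stays below $1/\delta$ with probability at least $1-\delta$. Apply Lemma 6. ∎

*Proof of the upper bound in Corollary 2.* Let $\mathcal V'$ consist of all $V'$ with $V/2\preceq V'\preceq V$ for some $V\in\mathcal V_n$. Then $g_{V'}(u)\le g_V(u/\sqrt2)$, so $H(\mathcal V')\le H_n+\frac d2\log2$. Moreover,
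$$\|\hat\theta_t-\theta\|_{V_t}^2=\max_u\big\{2\langle u,S_t-\theta\rangle-\|u\|_{V_t}^2\big\}\le\|S_t\|_{(G_t+I/2)^{-1}}^2+2\|\theta\|^2 .$$
Since $G_t+I/2\in\mathcal V'$, the claim follows from Theorem 9 with $\varepsilon=d/(d+L+H_n)$. ∎

The family $\mathcal V'$ also contains $G_t$ whenever $G_t\succeq I$. The same bound therefore holds for $\|S_t\|_{G_t^{-1}}^2$ in those rounds.

There is also an almost sure consequence. Suppose $H_n\to\infty$, which holds whenever $\mathcal A$ spans $\mathbb R^d$. Apply Corollary 2 with $\delta=j^{-2}$ at the largest horizon for which $H_n\le j$. The Borel–Cantelli lemma shows that, for every policy,
$$\limsup_{n\to\infty}\frac{\|\hat\theta_n-\theta\|_{V_n}^2}{2H_n}\le1\qquad\text{almost surely.}$$
Thus $\lambda_{\min}(V_n)/H_n\to\infty$ suffices for strong consistency. The classical condition of Lai and Wei (1982) has $\log\lambda_{\max}(V_n)$ in place of $H_n$.

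## 6 GEOMETRY OF THE PRICE

Let $N(\mathcal A,\rho)$ be the least number of balls of radius $\rho$, with centres in the unit ball, needed to cover $\mathcal A$. The following estimates are proved in Appendix A.

**Theorem 10.** *Let $d\ge2$ and $N=N(\mathcal A,n^{-1/2})$.*

*(a) $H_n\le(d-1)\log\min\{N,\sqrt n\}+Cd\log(d\log3n)$.*

*(b) If all arms have unit length, then $H_n\ge\frac1d\log N-C$.*

*(c) If $\mathcal A$ spans $\mathbb R^d$, then $H_n\ge d\log\log n-O(1)$. If $\mathcal A$ is also finite, then $H_n=d\log\log n+O(1)$. The $O(1)$ terms depend on $\mathcal A$.*

Theorem 1 concerns small failure probabilities. The next result, proved in Appendix B, shows that $H_n$ also controls the expected error.

**Theorem 11.** *For every $\mathcal A$ and $n$, with the supremum taken over policies,*
$$\frac{H_n}{Cd}-C\log(2d+H_n)\ \le\ \sup\,\mathbb E\max_{t\le n}\|S_t\|_{V_t^{-1}}^2\ \le\ 4H_n+Cd .$$

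Substituting Theorem 10 into Corollary 2 and Theorem 11 gives a classification in fixed dimension.

**Corollary 12.** *Fix $d\ge2$ and a compact spanning set $\mathcal A$ of unit vectors. As $n\to\infty$:*

*(a) $f_n(\mathcal A,1/n)\sim2\log n$ if and only if $\mathcal A$ has upper box dimension zero.*

*(b) $f_n(\mathcal A,1/n)=2\log n+O(\log\log n)$ if and only if $N(\mathcal A,\rho)\le(\log1/\rho)^{O(1)}$ as $\rho\to0$.*

*(c) The supremum in Theorem 11 has order $\log N(\mathcal A,n^{-1/2})+\log\log n$.*

These statements concern guarantees that hold for all policies. A particular policy can do better, as Fan et al. (2025) show for LinUCB on the ball.

## 7 FINITE-ARMED LINEAR BANDITS

Lattimore and Szepesvári work with the arm-wise statistic
$$Z_t=\max_{x\in\mathcal A\setminus\{0\}}\frac{\langle x,G_t^{-1}S_t\rangle^2}{\|x\|_{G_t^{-1}}^2}\ \le\ \|S_t\|_{G_t^{-1}}^2 .$$
Let $f_n^{\rm arm}(\mathcal A,\delta)$ be the smallest $f$ such that $\mathbb P(\exists t\le n:\ G_t\succeq I,\ Z_t>f)\le\delta$ for every policy. In the worst case, controlling only the $k$ arms costs as much as controlling the whole ellipsoid.

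**Theorem 13.** *Let $d\ge2$, $k,n\ge Cd^2$ and $e^{-n}\le\delta\le1/6$. Both $\sup_{|\mathcal A|\le k}f_n(\mathcal A,\delta)$ and $\sup_{|\mathcal A|\le k}f_n^{\rm arm}(\mathcal A,\delta)$ are within $Cd\log(d\log(n/\delta))$ of*
$$2\log(1/\delta)+(d-1)\log\min\{n,k^2\}.$$

The proof is in Appendix C. For comparison, treating the arms separately gives a price of order $k\log\log n$ (Kaufmann and Koolen, 2021).

Theorem 8 of Lattimore and Szepesvári (2017), read over rounds $t\le n$ with $G_t$ nonsingular, states that
$$2(1+1/\log n)L+Cd\log(d\log n)\tag{13}$$
is a valid threshold for $Z_t$ when $n$ is sufficiently large. Its proof uses $\operatorname{tr}(GEG^{-1}E)\le d\|E\|^2$ for diagonal $E$. That inequality fails in general. For $E=\operatorname{diag}(1,0)$ the trace equals $G_{11}(G^{-1})_{11}$, which is unbounded.

The statement can nevertheless be recovered. Let $\mathcal G$ be the family of nonsingular Gram matrices formed from at most $n$ plays of $k$ arms. Appendix A shows, with no assumption on their geometry, that
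$$H(\mathcal G)\le\log\binom kd+d\log(C\log3n).\tag{14}$$
Theorem 9 with $\varepsilon=1/\log n$ then gives (13) once $\log n\ge\max\{k,2\}$.

A horizon of this kind is necessary. By Theorem 13 with $\delta=1/n$, if $k\ge Cd^2$, $n\ge k^2$ and (13) is valid for all sets of $k$ arms, then $d\log n\ge k^c$. In fixed dimension, "sufficiently large" must therefore mean exponential in a power of the number of arms.

## 8 SUMMARY

A single integral over fixed designs gives the price of adaptivity at high confidence, including its constant, for every normalised compact action set. The iterated logarithm of finite-armed bandits and the logarithm of the unit ball are its two extremes. Covering numbers determine where a set of unit vectors falls between them.

Two gaps remain. For a general action set the constant $2$ is established only when $\log(1/\delta)\ge CdH_n$, and we do not know how far this range extends. The bounds on the expected error differ by a factor of order $d$. Both factors of $d$ come from the choice of $\kappa$ in Lemma 8. Theorem 13 shows that neither loss occurs for the worst set of $k$ arms. It would also be useful to approximate $H_n$ efficiently for combinatorial action sets.

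## A PROOF OF THEOREM 10

Fix $u$ and put $s(y)=(\langle y,u\rangle^2+1/n)^{1/2}$. For a $d$-tuple of vectors $B$ define
$$D_B(u)=|\det B|\Big/\prod_{y\in B}s(y).$$
Suppose that $V=\sum_{j\le m}y_jy_j^\top$ is nonsingular and $m\le2dn$. Let $B$ maximise $D_B(u)$ among $d$-tuples of the $y_j$. The Cauchy–Binet formula and the inequality $a^d/d!\le2^de^{a/2}$ give
$$\det V\le D_B(u)^2\,\frac{\big(\sum_js(y_j)^2\big)^d}{d!}\le D_B(u)^2\,2^de^{(\|u\|_V^2+2d)/2}.$$
Since $e<\pi$, it follows that
$$g_V(u)\le D_B(u)\,e^{-\|u\|_V^2/4}.\tag{15}$$

To obtain (14), use $\|u\|_V^2\ge\sum_{y\in B}\langle y,u\rangle^2$ and sum over the at most $\binom kd$ bases. In the coordinates $(\langle y,u\rangle)_{y\in B}$, each term integrates to
$$\Big(\int e^{-a^2/4}(a^2+1/n)^{-1/2}da\Big)^d\le(C\log3n)^d .$$

**Part (a).** Write $I=\sum_ie_ie_i^\top$. By (15), $p_n(u)\le\max_BD_B(u)$, where $B$ ranges over bases in $\mathcal A\cup\{e_1,\dots,e_d\}$. By (3), at the cost of a factor of two it suffices to integrate over $\|u\|\le R=3\sqrt d$. The ball $\|u\|\le\sqrt{d/n}$ contributes at most $(2e)^{d/2}$, because $p_n\le((1+n)/2\pi)^{d/2}$ and its volume is at most $(2\pi e/n)^{d/2}$.

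Outside that ball some coordinate has $|u_i|\ge n^{-1/2}$. Expand
$$\frac{e_i}{s(e_i)}=\sum_{y\in B}c_y\frac y{s(y)}$$
in a maximising basis. Taking the inner product with $u$ gives $\sum_y|c_y|\ge1/\sqrt2$. Exchanging a suitable $y$ for $e_i$ therefore reduces $D_B(u)$ by a factor of at most $\sqrt2d$. At this cost we may restrict attention to bases containing a coordinate vector.

Let $\Lambda=\int_{-R}^R(a^2+1/n)^{-1/2}da\le C\log(3dn)$. Each $D_B$ integrates to at most $\Lambda^d$ over $\|u\|\le R$. If $|\mathcal A|=k$, then
$$e^{H_n}\le2(2e)^{d/2}+3d^2(k+d)^{d-1}\Lambda^d.\tag{16}$$
For arbitrary $\mathcal A$, a basis containing $e_i$ has $D_B(u)\le n^{(d-1)/2}/s(e_i)$. Hence
$$e^{H_n}\le2(2e)^{d/2}+3d^2(2R\sqrt n)^{d-1}\Lambda.\tag{17}$$

Finally, replace each arm of a design by a nearest centre of an optimal $n^{-1/2}$-cover. The old and new matrices satisfy $V/3\preceq V'\preceq3V$, so $g_V(u)\le3^{d/2}g_{V'}(u/\sqrt3)$. Thus $H_n(\mathcal A)$ exceeds the corresponding quantity for the centres by at most $d\log3$. Now use (16) with $k=N$, together with (17).

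**Part (b).** We use a second moment argument in the style of Kaufman (1968). Let $\varepsilon=n^{-1/2}$ and $\rho(x,y)=\min\{\|x-y\|,\|x+y\|\}$. Take a maximal $\varepsilon$-separated subset of $\mathcal A$ for $\rho$. Its size $m$ is at least $N/2$.

For $u\sim\mathcal N(0,I)$ let $E_x=\{|\langle x,u\rangle|\le\varepsilon\}$. Bounds on the Gaussian densities in one and two dimensions give
$$c\varepsilon\le\mathbb P(E_x)\le\varepsilon,\qquad\mathbb P(E_x\cap E_y)\le\varepsilon^2/\rho(x,y).$$
By a volume comparison, the $j$th nearest neighbour of $x$ in the separated set is at distance at least $\varepsilon j^{1/d}/3$. Therefore $\sum_y\mathbb P(E_x\cap E_y)\le7\varepsilon m^{1-1/d}$, and Cauchy–Schwarz gives $\mathbb P(\bigcup_xE_x)\ge c\varepsilon m^{1/d}$. On $E_x$ we have $g_{I+nxx^\top}\ge\sqrt{n/e}\,g_I$. Hence $e^{H_n}\ge cm^{1/d}$.

**Part (c).** Fix a basis $B=(x_1,\dots,x_d)$ in $\mathcal A$. For integers $j_i\ge0$ with $4^{j_i}\le n/d$, consider the design that plays $x_i$ exactly $4^{j_i}$ times, and the region
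$$\{u:\ 2^{-j_i-1}<|\langle x_i,u\rangle|\le2^{-j_i}\text{ for all }i\}.$$
These regions are disjoint and have volume $\prod_i2^{-j_i}/|\det B|$. On each of them $\|u\|_V^2=O(1)$, while $\sqrt{\det V}\ge|\det B|\prod_i2^{j_i}$. Each of the $\Omega(\log^dn)$ regions thus contributes $\Omega(1)$ to $e^{H_n}$. The matching upper bound for finite sets is (16). ∎

## B PROOF OF THEOREM 11

For the upper bound, integrate the tail in Theorem 9 with $\varepsilon=1$.

For the lower bound we may assume $n\ge2$. Run the search of Lemma 8 with $z=0$. Since $\tilde{\mathbb E}e^{-J_\tau}=1$, the negative part of $J_\tau$ has expectation at most one. Therefore
$$\mathcal I\ge\tfrac9{10}H_n-Cd\log K.\tag{18}$$

We convert the observations of the search into pure noise. Let $F_t$ be the distribution function of $Y_t$ given $\mathcal F_{t-1}$ under $\tilde{\mathbb P}$. Put $\psi_t=\Phi^{-1}\circ F_t$ and $\eta'_t=\psi_t(Y_t)$. Given the past, $\eta'_t$ is standard Gaussian, and $\psi_t$ is a smooth increasing bijection.

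A policy facing $\theta=0$ can apply $\psi_t^{-1}$ to each reward and pass the result to the search. Its actions and noise then have the law of $(A_t,\eta'_t)$ under $\tilde{\mathbb P}$. It therefore suffices to bound $\tilde{\mathbb E}\|S'\|_{V_\tau^{-1}}^2$ from below, where $S'=\sum_{t\le\tau}A_t\eta'_t$.

Let $X_t=\langle A_t,U\rangle\in[-1,1]$. We have $\Phi(y-1)\le F_t(y)\le\Phi(y+1)$, so $|\psi_t(y)-y|\le1$. Define $h_t(a)=\int\psi_t(y)\varphi(y-a)dy$. For $|a|\le1$,
$$h_t'(a)=\int\psi_t'(y)\varphi(y-a)dy\ge\varphi(3)\big(\psi_t(2)-\psi_t(-2)\big)\ge c_0,\qquad c_0=2\varphi(3).$$
Since $\eta'_t$ has conditional mean zero,
$$\tilde{\mathbb E}[X_t\eta'_t\mid\mathcal F_{t-1}]=\operatorname{Cov}\big(X_t,h_t(X_t)\mid\mathcal F_{t-1}\big)\ge c_0\|A_t\|_{\Sigma_{t-1}}^2 .$$
Summing gives $\tilde{\mathbb E}\langle U,S'\rangle\ge c_0\mathcal D$. For $\lambda\in[0,1]$,
$$\tilde{\mathbb E}\|S'\|_{V_\tau^{-1}}^2\ge\tilde{\mathbb E}\big[2\lambda\langle U,S'\rangle-\lambda^2\|U\|_{V_\tau}^2\big]\ge2\lambda c_0\mathcal D-\lambda^2\mathcal E-1 .$$
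Since $\mathcal E\le Cd\mathcal D$, taking $\lambda$ to be a small multiple of $1/d$ makes the right side at least $\mathcal D/(Cd)-1$. The result follows from $\mathcal D\ge2\mathcal I$ and (18). ∎

## C PROOF OF THEOREM 13

The upper bounds follow from Corollary 2, the remark after its proof, and Theorem 10(a). The lower bounds use a discretised version of the stochastic approximation design of Lai and Wei (1982), with $d-1$ copies sharing one slope. A related multivariate construction appears in Khamaru et al. (2021).

Take $\theta=0$ and
$$\beta=12\sqrt d,\qquad m=\Big\lfloor\min\Big\{\frac n{2d},\Big(\frac k{3d\beta}\Big)^2\Big\}\Big\rfloor\ge4 .$$
The arms are $e_d$ and the vectors $(e_i+se_d)/\sqrt2$ with $i<d$, $|s|\le1$ and $\beta s\in m^{-1/2}\mathbb Z$. There are at most $3d\beta\sqrt m\le k$ of them.

**First phase.** Spend $m$ rounds on each $i<d$, numbering them $t=1,\dots,m$ within the block. Put
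$$r_0=0,\qquad r_t=\frac1t\sum_{j\le t}(\eta_j-\beta s_j).$$
In round $t$ obtain $\beta s_t$ by rounding $-r_{t-1}$ towards zero to a multiple of $m^{-1/2}$, and play $(e_i+s_te_d)/\sqrt2$. We analyse this recursion without the constraint $|s_t|\le1$. The constraint will hold on the event used below, and the policy may act arbitrarily once it fails.

The rounding error $\rho_t=\beta s_t+r_{t-1}$ is predictable and satisfies $|\rho_t|\le m^{-1/2}$. We have $r_t=r_{t-1}+(\eta_t-\rho_t)/t$ and $\sum_t|\rho_t|/t\le2$, so Doob's inequality gives $\mathbb E\max_tr_t^2\le22$. The recursion for a sample variance gives
$$\sum_t(\eta_t-\beta s_t-r_m)^2=\sum_t(1-1/t)(\eta_t-\rho_t)^2 .$$
Let $u=\sqrt2\,(r_m^{(1)},\dots,r_m^{(d-1)},\beta)$, where superscripts identify the blocks. The contribution of block $i$ to $\ell(u)$ is
$$W_i=\sum_t\eta_t^2-\sum_t(\eta_t-\beta s_t-r_m)^2=\sum_t\frac{\eta_t^2}t+\sum_t(1-1/t)(2\eta_t\rho_t-\rho_t^2).$$
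The sum $\sum_t\eta_t^2/t$ has mean within one of $\log m$ and bounded variance. Since also $\sum_t\rho_t^2\le1$, we get $\mathbb E|W_i-\log m|\le C$.

Let $\chi=\sum_{i<d}(\sum_t\eta_t^{(i)})^2/m$, which has mean $d-1$. By Markov's inequality, with probability at least $1/2$,
$$\sum_{i<d}\max_t\big(r_t^{(i)}\big)^2\le\beta^2,\qquad\sum_{i<d}W_i\ge(d-1)\log m-Cd,\qquad\chi\le Cd.\tag{19}$$
The first inequality ensures that all $|s_t|\le1$ and that $\|u\|^2\le Cd$. It also gives $\sum_i\bar s_i^2\le1$, where $\bar s_i$ is the average of $s_t$ in block $i$.

**Second phase.** Choose $b\ge0$ with $1-\Phi(b)=3\delta$, so that $2L-C\log(2L)\le b^2\le2L$. Put $a=\sqrt2\beta$ and play $e_d$ exactly $T=3+\lfloor b^2/a^2\rfloor\le n/2$ times. With conditional probability $3\delta$ the new noise variables sum to at least $b\sqrt T$. Their contribution to $\ell(u)$ is then at least
$$2a\sqrt T\,b-a^2T\ge2b^2-a^2T\ge b^2-3a^2 .$$
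So with probability at least $3\delta/2$, the final round $t\le n$ satisfies (19) and
$$\ell_t(u)\ge(d-1)\log m+b^2-Cd.\tag{20}$$
By (1), the same bound holds for $\|\hat\theta_t\|_{V_t}^2$ after increasing $C$.

For the arm-wise statistic, first note that $G_t\succeq I$. Indeed, for any $y$,
$$\|y\|_{G_t}^2\ge3y_d^2+2\sum_{i<d}(y_i+\bar s_iy_d)^2\ge3y_d^2+\sum_{i<d}(y_i^2-2\bar s_i^2y_d^2)\ge\|y\|^2 .$$
Moreover,
$$Z_t\ge\frac{\langle e_d,G_t^{-1}S_t\rangle^2}{\|e_d\|_{G_t^{-1}}^2}=\max_y\ell_t(y)-\max_{y:\,y_d=0}\ell_t(y)\ge\ell_t(u)-\chi .$$
Thus $Z_t$ also obeys the bound in (20), with a larger $C$. Since $\log m\ge\log\min\{n,k^2\}-C\log d$, both lower bounds follow. ∎
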